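# Pearl's Causal Hierarchy over Time: the Unconditionally Increasing Complexity of Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's Causal Hierarchy (PCH) distinguishes probabilistic, interventional, and counterfactual reasoning. For the standard static languages, its three satisfiability problems either have the same complexity or are separated only under unproved assumptions. We study the hierarchy for processes in unbounded discrete time. Variables are binary, mechanisms may depend on the whole past, and events are formulas of linear temporal logic. An intervention holds a variable constant or assigns it a fresh fair coin at every step.

We prove that in this setting the complexity increases strictly at both steps, with no complexity assumption. For polynomial inequalities between probabilities, satisfiability is $\mathsf{PSPACE}$-complete at the probabilistic layer, $\Sigma^0_1$-complete at the interventional layer, and $\Sigma^1_1$-complete at the counterfactual layer. The layers thus have three different Turing degrees. For basic and linear inequalities, the outer layers keep their complexity, while the interventional layer is decidable and $\mathsf{2EXP}$-hard. The main technical result is that every satisfiable interventional formula has a finite-state model.

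## 1 Introduction

Pearl's Causal Hierarchy sorts statements about a Structural Causal Model (SCM) into three layers (Pearl, 2009; Bareinboim et al., 2022). The first describes what is observed, the second what happens in an experiment, and the third how the same unit would respond to several incompatible experiments. Each layer is more expressive than the one below. We ask whether reasoning at each layer is also provably harder.

Many causal questions concern processes. Suppose that $X$ records whether a patient takes a drug on a given day, $Z$ whether the patient follows a diet, and $Y$ whether a relapse occurs. Write $\Diamond$ for "eventually" and $\Box$ for "always".

- The probability of a relapse, $\mathbb P(\Diamond\, Y{=}1)$, belongs to the first layer.
- The term $\mathbb P([X{=}x]\Diamond\, Y{=}1)$, where $x$ is a sequence of fair coins, belongs to the second. It is the relapse probability in a trial that randomizes the drug daily.
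- The term $\mathbb P([X{=}x\wedge Z{=}0]\Diamond\, Y{=}1\ \wedge\ [X{=}x\wedge Z{=}1]\Box\, Y{=}0)$ belongs to the third. It is the probability that a participant relapses without the diet but would stay healthy with it, under the same drug schedule.

The satisfiability problem asks whether some SCM satisfies a given Boolean combination of inequalities between such terms.

**Related Work.** For static languages without summation, satisfiability is $\mathsf{NP}$-complete with linear terms and $\exists\mathbb R$-complete with polynomial terms, at all three layers (Fagin et al., 1990; Mossé et al., 2024). The closest work to ours is that of Dörfler, van der Zander, Bläser, and Liśkiewicz (2025). They show that a summation operator makes the linear languages complete for $\mathsf{NP}^{\mathsf{PP}}$, $\mathsf{PSPACE}$, and $\mathsf{NEXP}$. This increase is strict if the three classes differ, which is open.

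With multiplication and summation, the layers again have equal complexity (van der Zander et al., 2023; Dörfler et al., 2025; Ibeling et al., 2024). The last of these papers also obtains undecidability from free variables and unrestricted ranges, already for probabilistic formulas. Later work treats constrained models (Bläser et al., 2025), parameterized complexity (Ganian et al., 2025), and gaps in description length (Emadi, 2026).

Causal models with infinitely many variables were studied by Ibeling and Icard (2019), and temporal structural equations by Gladyshev et al. (2025; 2026). Our linear first layer is essentially the logic of Doder and Ognjanović (2015).

We also use ideas from verification and control. Our counterfactual lower bound is related to the undecidability of distributed synthesis and of HyperLTL (Pnueli and Rosner, 1990; Fortin et al., 2021). Our interventional upper bounds draw on the theory of Markov decision processes (MDPs) with several objectives (Etessami et al., 2008), several environments (Raskin and Sankur, 2014), and several discount factors (Feinberg and Shwartz, 1994; 1995). Here all three features occur together, and we need exact answers.

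**Our Contribution.** Table 1 gives the results for the temporal languages defined in Section 2.

| Terms | $\mathcal L_1$ (prob.) | $\mathcal L_2$ (interv.) | $\mathcal L_3$ (count.) |
|---|---|---|---|
| any, without randomization | $\mathsf{PSPACE}$-complete | $\mathsf{PSPACE}$-complete | $\mathsf{PSPACE}$-complete |
| basic or linear | $\mathsf{PSPACE}$-complete | decidable, $\mathsf{2EXP}$-hard | $\Sigma^1_1$-complete |
| polynomial | $\mathsf{PSPACE}$-complete | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |

*Table 1: Temporal satisfiability (Theorems 2, 6, 8, and 11).*

- With randomization, the hierarchy is unconditionally strict for every type of term. For polynomial terms, where the static layers coincide in complexity, no layer is decidable even with an oracle for the one below.
- Every satisfiable interventional formula has a model that is a mixture of finitely many finite automata. Some satisfiable counterfactual formulas have no model with computable mechanisms.
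- Counterfactual formulas with at most one randomized intervention per probability behave like interventional ones. Two randomized interventions give the full hardness.

Randomization is our counterpart of the summation operator. It is more restricted: dummy variables occur only in interventions, and they are averaged out within each probability. The hardness proofs of Dörfler et al. for the upper two layers use sums of this kind. Our results do not separate the complexity classes that arise in the static setting.

**Structure of the Paper.** Section 2 defines the languages. Section 3 treats the three layers, and Section 4 the role of randomization. Appendix A contains the full proofs of the interventional upper bounds.

## 2 Preliminaries

### 2.1 The Temporal Languages of the Hierarchy

**Syntax.** Let $X_1,\dots,X_n$ be binary variables. *Temporal events* are the formulas of linear temporal logic (LTL):
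$$\delta ::= X_i{=}0 \mid X_i{=}1\mid \neg\delta\mid\delta\wedge\delta\mid\bigcirc\delta\mid\delta\,\mathsf U\,\delta .$$
They are evaluated at time $0$ of an infinite word over $\Lambda=\{0,1\}^n$. As usual, $\bigcirc\delta$ says that $\delta$ holds at the next step. The formula $\delta\,\mathsf U\,\delta'$ says that $\delta'$ holds now or later, and that $\delta$ holds at all steps before then.

An *intervention* $\alpha$ is a possibly empty conjunction of assignments $X_i{=}c$ to distinct variables, where $c$ is $0$, $1$, or a *dummy variable*. Let $d_\alpha$ be the number of distinct dummies in $\alpha$. We call $\alpha$ *randomized* if $d_\alpha>0$.

A *primitive* is an expression $\mathbb P(\psi)$. At layer 1, $\psi$ is a temporal event. At layer 2, it has the form $[\alpha]\delta$. At layer 3, it is a Boolean combination of such events. We identify $\delta$ with $[\alpha]\delta$ for empty $\alpha$.

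*Basic* terms are primitives, *linear* terms are sums of primitives, and *polynomial* terms also allow subtraction and multiplication. The constants $0$ and $1$ are the probabilities of a contradiction and a tautology. A *formula* is a Boolean combination of inequalities between terms.

**Semantics.** Each variable has a copy $X_i(t)$ for every $t\in\mathbb N$. A *temporal SCM* consists of an exogenous random variable $U$ with finite range, a causal order on $X_1,\dots,X_n$, and a mechanism for each $X_i(t)$. The mechanism is an arbitrary function of $U$, of all values before time $t$, and of the values at time $t$ of the variables preceding $X_i$.

Each dummy $x$ denotes a sequence $x(0),x(1),\dots$ of fair coins. All coins are independent of each other and of $U$. The assignment $X_i{=}c$ replaces the mechanism of every $X_i(t)$ by $c$ if $c$ is a constant, and by $c(t)$ if $c$ is a dummy. The event $[\alpha]\delta$ holds if the word generated under $\alpha$ satisfies $\delta$. The value of $\mathbb P(\psi)$ is the probability of $\psi$ over $U$ and the coins.

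**Units.** Fix a causal order. An *action* is a tuple of Boolean functions that compute each variable from the preceding ones within one time step. Let $A$ be the finite set of actions. Fixing the value of $U$ leaves a map $f:\Lambda^*\to A$ from histories to actions, which we call a *unit*.

A unit is *finite-state* if a finite automaton computes it, and a model is finite-state if all its units are. For a formula with $m$ primitives, let $p(f)\in[0,1]^m$ be the vector of their values under the unit $f$.

**Fact 1.** *For a fixed causal order, the value vectors of models form the convex hull of the vectors $p(f)$. Each is attained with at most $m+1$ units.*

The second statement is Carathéodory's theorem. Allowing an arbitrary probability space for $U$ adds no vectors, because the expectation of a bounded random vector lies in the convex hull of its range.

### 2.2 Satisfiability Problems and Complexity Classes

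For $*\in\{\mathit{base},\mathit{lin},\mathit{poly}\}$, let $\mathrm{TSat}^*_i$ be the problem of deciding whether a formula of layer $i$ with terms of type $*$ holds in some temporal SCM.

The class $\mathsf{2EXP}$ is deterministic doubly exponential time. The class $\Sigma^0_1$ consists of the recursively enumerable (r.e.) problems. The class $\Sigma^1_1$ consists of the problems defined by an existential quantifier over infinite sequences followed by an arithmetical condition. A $\Sigma^1_1$-hard problem is not arithmetical. Hardness for $\Sigma^0_1$ and $\Sigma^1_1$ refers to computable many-one reductions, and otherwise to polynomial-time ones.

We use the following published results.

1. LTL satisfiability is $\mathsf{PSPACE}$-complete (Sistla and Clarke, 1985).
2. Every LTL formula can be effectively translated into a deterministic Muller automaton (Vardi and Wolper, 1986; McNaughton, 1966). Such an automaton accepts according to the set $\mathrm{Inf}$ of states visited infinitely often.
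3. The first-order theory of the reals is decidable (Tarski, 1951), and its existential fragment is in $\mathsf{PSPACE}$ (Canny, 1988).
4. It is $\mathsf{2EXP}$-complete to decide whether some scheduler of a finite MDP satisfies an LTL formula with positive probability (Courcoubetis and Yannakakis, 1995). The answer depends only on the supports of the transition distributions, and deterministic schedulers suffice.
5. Solvability of an integer polynomial equation in positive integers is $\Sigma^0_1$-complete (Matiyasevich, 1970).
6. The recurring tiling problem, stated in Lemma 7, is $\Sigma^1_1$-complete (Harel, 1985).

## 3 The Increasing Complexity of Temporal Satisfiability

### 3.1 The Probabilistic Level

Without interventions, a unit is seen only through the single word that it generates.

**Theorem 2.** *The problem $\mathrm{TSat}^*_1$ is $\mathsf{PSPACE}$-complete for basic, linear, and polynomial terms.*

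*Proof.* An LTL formula $\delta$ is satisfiable exactly when $\mathbb P(\delta)>0$ is, which gives hardness.

For membership, let $\delta_1,\dots,\delta_m$ be the events of the formula. The vectors $p(f)$ are exactly the vectors in $\{0,1\}^m$ for which the corresponding conjunction of the $\delta_j$ and their negations is satisfiable. Guess $m+1$ vectors and test each in polynomial space. The existence of suitable mixture weights is an existential sentence over the reals of polynomial size. Fact 1 and Savitch's theorem complete the proof. ∎

### 3.2 The Interventional Level

A randomized intervention forces a unit to respond to coins that it cannot foresee. The unit therefore acts as a scheduler.

**Lemma 3.** *The problem $\mathrm{TSat}^{\mathit{base}}_2$ is $\mathsf{2EXP}$-hard.*

*Proof.* Take an MDP with $k$ states and an LTL formula $\delta$. Use blocks $\mathbf S$ and $\mathbf B$ of binary variables for the state and the scheduler's choice, and a block $\mathbf C$ of $\lceil\log_2 k\rceil$ further variables. For each choice $b$ enabled at a state $s$, fix a map $g(s,b,\cdot)$ from the values of $\mathbf C$ onto the possible successor states.

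Let $\mathit{run}$ say that $\mathbf S$ starts in the initial state, that $\mathbf B$ is always enabled, and that always
$$\mathbf S(t+1)=g(\mathbf S(t),\mathbf B(t),\mathbf C(t+1)).$$
This event has polynomial size. Let $\alpha$ assign a separate dummy to each variable of $\mathbf C$, and consider
$$\mathbb P([\alpha]\mathit{run})=1\ \wedge\ \mathbb P([\alpha]\delta)>0 .$$

Under $\alpha$, the block $\mathbf C(t+1)$ is independent of everything up to time $t$. A satisfying model therefore gives a randomized scheduler that satisfies $\delta$ with positive probability, in an MDP with the same supports as the given one. Conversely, a deterministic scheduler with this property gives a satisfying unit with the causal order $\mathbf C,\mathbf S,\mathbf B$. ∎

Multiplication adds much more power. Trials that randomize different numbers of variables weight the same history differently. Comparing two such trials measures a variance, and variance zero forces a random time to be a fixed integer.

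**Lemma 4.** *The problem $\mathrm{TSat}^{\mathit{poly}}_2$ is $\Sigma^0_1$-hard.*

*Proof.* Let $q$ be an integer polynomial of degree $r$ in $k$ unknowns. Use the variables $X,Z,W,Y_1,\dots,Y_k$ and the interventions
$$\begin{aligned}
\alpha_0&:\ X{=}x\wedge Z{=}0\wedge W{=}0,\\
\alpha_1&:\ X{=}x\wedge Z{=}z\wedge W{=}0,\\
\alpha_2&:\ X{=}x\wedge Z{=}z\wedge W{=}w .
\end{aligned}$$
Let $N_i-1$ be the first time at which $Y_i=1$ under $\alpha_0$, with $N_i=\infty$ if there is none. Thus $N_i$ is a function of $U$ and $x$. Define
$$\begin{aligned}
\mathit{stop}_i&=(Z{=}0\wedge W{=}0)\ \mathsf U\ (Z{=}0\wedge W{=}0\wedge Y_i{=}1),\\
\mathit{once}_i&=(X{=}0\wedge Y_i{=}0)\ \mathsf U\ \Big(X{=}1\wedge\big(Y_i{=}1\vee\bigcirc(X{=}0\ \mathsf U\ (X{=}0\wedge Y_i{=}1))\big)\Big),
\end{aligned}$$
and put
$$a_i=\mathbb P([\alpha_1]\mathit{stop}_i),\qquad b_i=\mathbb P([\alpha_2]\mathit{stop}_i),\qquad c_i=\mathbb P([\alpha_0]\mathit{once}_i).$$

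As long as $z$ is zero, $\alpha_1$ generates the same letters as $\alpha_0$. Hence $[\alpha_1]\mathit{stop}_i$ holds exactly when $N_i$ is finite and the first $N_i$ coins of $z$ are zero. The same reasoning applies to $\alpha_2$ with both $z$ and $w$. So in every model
$$a_i=\mathbb E[2^{-N_i}],\qquad b_i=\mathbb E[4^{-N_i}]. \tag{1}$$

Our formula is
$$\bigwedge_{i}\big(a_i>0\wedge b_i=a_i^2\big)\ \wedge\ (a_1\cdots a_k)^r\,q(c_1/a_1,\dots,c_k/a_k)=0,$$
where the last expression is expanded into a polynomial.

Suppose that it holds. By (1), $2^{-N_i}$ has positive mean and variance zero. Hence $N_i$ almost surely equals a positive integer $n_i$. The event $[\alpha_0]\mathit{once}_i$ then says that exactly one of the first $n_i$ coins of $x$ is $1$. Therefore $c_i=n_i2^{-n_i}=n_ia_i$, and $q(n_1,\dots,n_k)=0$.

Conversely, given a solution $n_1,\dots,n_k$, the formula holds for a unit in which $Y_i(t)=1$ exactly when $t=n_i-1$. ∎

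The upper bounds rest on the following theorem.

**Theorem 5.** *Every satisfiable interventional formula, with any type of terms, has a finite-state model.*

*Proof idea.* Equation (1) shows the difficulty. The pairs $(a_i,b_i)$ form a convex set with infinitely many extreme points $(2^{-N},4^{-N})$. If we also require $\mathbb P([\alpha_0]\Diamond\,Y_i{=}1)=1$, the set is no longer closed. So the value vectors do not form a polytope, as they do for a multi-objective MDP.

We regard units as strategies in a finite arena that may impose almost-sure obligations. We first show that the values of finite-state strategies are dense. Their mixtures therefore cover the relative interior of the set of value vectors.

We then show that the strategies maximizing a given linear functional are exactly the legal strategies of another finite arena. This handles boundary points by induction on the dimension. The full proof is in Appendix A. ∎

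**Theorem 6.** *The problem $\mathrm{TSat}^{\mathit{poly}}_2$ is $\Sigma^0_1$-complete. The problems $\mathrm{TSat}^{\mathit{base}}_2$ and $\mathrm{TSat}^{\mathit{lin}}_2$ are decidable and $\mathsf{2EXP}$-hard.*

*Proof idea.* Lemmas 3 and 4 give the lower bounds. By Theorem 5, a search through finite-state models recognizes all satisfiable formulas. For linear formulas, the induction behind Theorem 5 also yields finite certificates of unsatisfiability. The full proof is in Appendix A.4. ∎

### 3.3 The Counterfactual Level

A counterfactual primitive can compare the answers of one unit to two related questions. We use this to make the unit describe an infinite grid.

**Lemma 7.** *The problem $\mathrm{TSat}^{\mathit{base}}_3$ is $\Sigma^1_1$-hard. This holds for three variables and for conjunctions of equations of the form $\mathbb P([\alpha]\delta\wedge[\beta]\delta')=0$.*

*Proof.* An instance of the recurring tiling problem consists of a finite set of tiles, two binary relations $H$ and $V$ on it, and a tile $\tau_0$. It asks for a map $\tau$ from $\mathbb N^2$ to tiles such that
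$$(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V$$
for all $i,j$, and such that $\tau(i,0)=\tau_0$ for infinitely many $i$.

Encode tiles by words of $b\ge1$ bits, and the cell $(i,j)$ by $w_{ij}=0^i10^j10^b$. Use the variables $X,Z,Y$ and the following events. Each asserts that suitable indices exist.

- $\mathit{cell}$: the values of $X$ begin with $w_{ij}$.
- $\mathit{tile}_\sigma$: the values of $X$ begin with $w_{ij}$, and $Y$ spells $\sigma$ during the last $b$ positions of this prefix.
- $\mathit{right}$: $X$ begins with $w_{ij}$ and $Z$ begins with $w_{i+1,j}$.
- $\mathit{up}$: $X$ begins with $w_{ij}$ and $Z$ begins with $w_{i,j+1}$.
- $\mathit{flag}$: $X$ begins with $w_{i+1,0}$ and $Y(i)=1$.

Nested until operators express all of these. They locate the first and second $1$ of a variable, and the remaining conditions concern positions at bounded distance from those. For instance, $\mathit{up}$ is the conjunction of $\mathit{cell}$, its analogue for $Z$, and
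$$(X{=}0\wedge Z{=}0)\,\mathsf U\,\Big(X{=}1\wedge Z{=}1\wedge\bigcirc\big((X{=}0\wedge Z{=}0)\,\mathsf U\,(X{=}1\wedge Z{=}0\wedge\bigcirc Z{=}1)\big)\Big).$$
For $\mathit{right}$, the last conjunct says instead that $Z(0)=0$ and that $Z(t+1)=X(t)$ up to and including the second $1$ of $X$.

We require each of the following events to have probability zero. A single event can be conjoined with itself to obtain the stated form.

1. $[X{=}x\wedge Z{=}0]\,(\mathit{cell}\wedge\bigwedge_\sigma\neg\mathit{tile}_\sigma)$.
2. $[X{=}x\wedge Z{=}0]\,\mathit{tile}_\sigma\ \wedge\ [X{=}x\wedge Z{=}z]\,\neg\mathit{tile}_\sigma$, for every tile $\sigma$.
3. $[X{=}x\wedge Z{=}z]\,(\mathit{right}\wedge\mathit{tile}_\sigma)\ \wedge\ [X{=}z\wedge Z{=}0]\,\mathit{tile}_{\sigma'}$, for $(\sigma,\sigma')\notin H$, and likewise with $\mathit{up}$ and $V$.
4. $[X{=}0\wedge Z{=}0]\,\neg\Box\Diamond\,Y{=}1$.
5. $[X{=}x\wedge Z{=}0]\,(\mathit{flag}\wedge\neg\mathit{tile}_{\tau_0})$.

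Suppose that a model satisfies these equations, and fix a unit of positive weight. Every finite pattern of coins has positive probability. By event 1, the unit spells a tile whenever $X$ begins with $w_{ij}$ and $Z$ is zero. This tile cannot depend on later coins. Call it $\tau(i,j)$.

With positive probability, $x$ begins with $w_{ij}$ and $z$ begins with $w_{i+1,j}$. By event 2, the unit then almost surely spells $\tau(i,j)$ under $X{=}x\wedge Z{=}z$. Under $X{=}z\wedge Z{=}0$ it spells $\tau(i+1,j)$. Event 3 forces this pair to lie in $H$. The argument for $V$ is the same.

By event 4, there are infinitely many $i$ with $Y(i)=1$ when $X$ and $Z$ are held at zero. For such an $i$, the value $Y(i)$ is also $1$ when $X$ begins with $w_{i+1,0}$ and $Z$ is zero, since the assigned values agree through time $i$. Event 5 gives $\tau(i+1,0)=\tau_0$. So $\tau$ is a recurring tiling.

Conversely, let $\tau$ be a recurring tiling. Take a unit in which $Y$ is last in the causal order and ignores $Z$. While $X$ has been zero through time $t$, let $Y(t)=1$ exactly when $\tau(t+1,0)=\tau_0$. After $X$ has shown $0^i10^j1$, let $Y$ spell $\tau(i,j)$. At all other times let $Y$ be $0$. None of the five kinds of events can occur. ∎

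**Theorem 8.** *The problem $\mathrm{TSat}^*_3$ is $\Sigma^1_1$-complete for basic, linear, and polynomial terms.*

*Proof.* It remains to prove membership. By Fact 1, we may quantify existentially over a causal order, $m+1$ units, and $m+1$ real weights. One infinite sequence encodes them all.

Fix a unit and a primitive $\mathbb P(\psi)$. Run Muller automata for all events $[\alpha]\delta$ in $\psi$ in parallel, each on its own word. The truth of $\psi$ depends only on the set $\mathrm{Inf}$ of product states. For every set $I$ of product states,
$$\Pr(\mathrm{Inf}\subseteq I)=\lim_{t\to\infty}\ \lim_{t'\to\infty}\Pr(\text{the state lies in $I$ at all times from $t$ to $t'$}).$$
The inner probability is rational and computable from the unit. By inclusion–exclusion, the value of $\mathbb P(\psi)$ is an integer combination of these double limits. The truth of the formula is therefore arithmetical in the encoding sequence. ∎

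**Corollary 9.** *For every type of terms, $\mathrm{TSat}^*_2$ has no polynomial-time Turing reduction to $\mathrm{TSat}^*_1$, and $\mathrm{TSat}^*_3$ has no Turing reduction to $\mathrm{TSat}^*_2$. For polynomial terms, the three Turing degrees are strictly increasing.*

*Proof.* We have $\mathsf P^{\mathsf{PSPACE}}\subseteq\mathsf{EXP}\subsetneq\mathsf{2EXP}$ by the time hierarchy theorem. Every problem decidable with an r.e. oracle is arithmetical. Finally, a $\Sigma^0_1$-complete problem is undecidable. ∎

**Remark 10.** The existence of a computable recurring tiling is an arithmetical property. Hence some satisfiable formulas from Lemma 7 have no model with computable mechanisms.

For basic and linear terms, the hierarchy remains strict if only finite-state models are admitted. Theorem 5 shows that the first two layers do not change. For the third, drop events 4 and 5. A finite-state unit then yields a tiling that is eventually periodic in both coordinates, and a doubly periodic tiling yields a finite-state unit. The existence of a doubly periodic tiling is undecidable (Gurevich and Koryakov, 1972).

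## 4 The Complexity of Satisfiability with Limited Randomization

The *width* of a formula is the largest number of distinct randomized interventions that occur in one primitive. Width one includes the usual counterfactual questions, which combine factual evidence with a single hypothetical experiment.

**Theorem 11.** *For counterfactual formulas, the following hold.*

1. *At width $0$, satisfiability is $\mathsf{PSPACE}$-complete for every type of terms.*
2. *At width at most $1$, the conclusions of Theorems 5 and 6 hold.*
3. *At width at most $2$, satisfiability is $\Sigma^1_1$-complete for every type of terms.*

*Proof.* All lower bounds, and the upper bound in part 3, were proved in Section 3.

For part 1, guess a causal order, and order the positions of a word first by time and then by variable. Consider a family of words $w_\alpha$, one for each intervention in the formula. It is generated by a single unit exactly when both of these conditions hold:

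- each $w_\alpha$ obeys the assignments in $\alpha$;
- whenever $w_\alpha\neq w_\beta$, their first difference is at a variable assigned by $\alpha$ or by $\beta$.

Indeed, the second condition says precisely that no mechanism has to return two values on the same history. Both conditions are expressed by an LTL formula of polynomial size, using one copy of the variables for each intervention. The algorithm of Theorem 2 now applies.

For part 2, introduce a new variable $T_e$ for each event $e=[\beta]\delta$ with $\beta$ not randomized. Add the constraint
$$\mathbb P([\beta](\delta\leftrightarrow T_e{=}1))=1 .$$
Consider only causal orders in which the new variables come first. Then $T_e(0)$ depends on $U$ alone, so it records the truth value of $e$ under every intervention.

In each original primitive, replace $e$ by $T_e{=}1$ and move the single randomized intervention, if there is one, to the front. The result is an interventional formula.

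A model of the original formula extends to a model of the new one. Conversely, the new variables are never intervened on, so their mechanisms can be substituted into the others. This preserves finite-state models. The proofs in Appendix A treat each causal order separately, so they apply to the orders considered here. ∎

## 5 Discussion

Dörfler et al. found that summing over interventions separates the layers of the PCH, provided that certain complexity classes differ. Over unbounded time, averaging over interventions separates them unconditionally. Without randomization, the three layers again have the same complexity.

The separation is also visible in the models. A probabilistic formula needs finitely many trajectories, and an interventional formula needs finitely many finite automata. A counterfactual formula may need mechanisms that no algorithm computes.

Validity is not r.e. for polynomial interventional formulas or for basic counterfactual formulas. Neither language therefore has a sound and complete calculus with finite, mechanically checkable proofs.

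Two questions remain open. Our decision procedure for linear interventional formulas has no explicit time bound, and we do not know whether the problem is in $\mathsf{2EXP}$. Our interventional upper bounds also use the fact that an intervention draws the same number of coins at every step. They do not cover trials whose randomization probabilities adapt to the history.

## A Technical Details and Proofs

Fix a causal order and an interventional formula with primitives $\mathbb P([\alpha_j]\delta_j)$, for $j=1,\dots,m$. Let $R$ be the set of its interventions.

For an action $a$, let $L_\alpha(a)\subseteq\Lambda$ be the set of letters that $a$ can produce under $\alpha$. Different values of the current coins give different letters. Hence $|L_\alpha(a)|=2^{d_\alpha}$, and the letter produced is uniform on this set.

### A.1 Arenas

An *arena* $G$ consists of the following data.

- A finite set $S$ of states, with an initial state $s_0$.
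- For each state $s$, a nonempty set $J(s)\subseteq R$ of *alive* interventions, with $J(s_0)=R$.
- For each state $s$, a set $A(s)\subseteq A$ of allowed actions.
- For each $a\in A(s)$ and $\ell\in\bigcup_{\alpha\in J(s)}L_\alpha(a)$, a successor $s^{a,\ell}$ with
$$J(s^{a,\ell})=\{\alpha\in J(s):\ell\in L_\alpha(a)\}.$$
- Families $\mathcal W_j\subseteq2^S$ for $j\le m$, and *obligations* $\mathcal O_\alpha\subseteq 2^S$ for $\alpha\in R$.

Sums over $\ell$ range over the letters for which a successor is defined.

A *strategy* $f$ from $s$ is an infinite tree. Each node $h$ carries a state $s_h$ and an allowed action $f(h)$, and has one child for each such letter. The root carries $s$. We write $|h|$ for the depth of $h$ and $f_h$ for the subtree at $h$. A strategy is *finite-state* if it has finitely many distinct subtrees.

For $\alpha\in J(s)$, let $\Pr_\alpha$ be the law of the branch obtained by choosing each letter uniformly from $L_\alpha(f(h))$. This branch visits $h$ with probability $2^{-d_\alpha|h|}$ if $\alpha$ is alive at $h$, and with probability zero otherwise.

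The strategy is *legal* if $\Pr_\alpha(\mathrm{Inf}\in\mathcal O_\alpha)=1$ for all $\alpha\in J(s)$. Subtrees of a legal strategy are legal. Put
$$p_j(f)=\Pr\nolimits_{\alpha_j}(\mathrm{Inf}\in\mathcal W_j)\quad\text{if }\alpha_j\in J(s),\qquad p_j(f)=0\quad\text{otherwise}.$$
Let $K(G)$ be the convex hull of the vectors $p(f)$ of legal strategies from $s_0$. Define $K_{\mathrm{fin}}(G)$ in the same way using only finite-state strategies.

The formula defines an arena $G_0$. A state consists of an alive set and a state of the product of Muller automata for the $\delta_j$. All actions are allowed, the obligations are trivial, and $\mathcal W_j$ is the acceptance condition for $\delta_j$. Strategies are units restricted to the histories that some $\alpha\in R$ can generate. So $K(G_0)$ is the convex set of Fact 1, and finite-state strategies extend to finite-state units.

Call $\alpha\in J$ *leading* in $J$ if $d_\alpha$ is minimal over $J$. Let $d(s)$ be this minimum for $J(s)$. Along a branch, alive sets can only shrink, so $d(s)$ can only grow.

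With $D=\operatorname{diag}(2^{-d_{\alpha_1}},\dots,2^{-d_{\alpha_m}})$, every strategy satisfies
$$p(f)=\sum_{|h|=t}D^tp(f_h),\qquad\sum_{|h|=t}2^{-d(s_h)t}\le|R| . \tag{2}$$
For the inequality, charge each node to one of its leading interventions.

A letter *keeps* a pair $(s,a)$ if its successor has alive set $J(s)$. At most $2^{d(s)}$ letters do so, and we call the pair *leaky* if there are fewer. For a pair that is not leaky, the keeping letters are exactly $L_\alpha(a)$ for each leading $\alpha$.

A *trap* $C$ is a nonempty set of pairs that are not leaky and whose state set $S(C)$ is closed and strongly connected under their keeping letters. This adapts the end components of MDPs. All states of a trap have the same alive set. The trap is *good* if $S(C)\in\mathcal O_\alpha$ for every leading $\alpha$.

**Fact 12.** *Fix a legal strategy from $s$ and a nonempty $J\subseteq J(s)$. Let $B_J$ be the set of branches whose alive set eventually equals $J$.*

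1. *The measures $\Pr_\alpha$ of all leading $\alpha\in J$ have the same restriction $\mu_J$ to $B_J$. All other interventions give $B_J$ probability zero.*
2. *On $\mu_J$-almost every branch, the pairs that occur infinitely often form a good trap.*
3. *If $\alpha_j$ is leading in $J$, then along $\mu_J$-almost every branch, $p_j(f_h)$ converges to the indicator of $\mathrm{Inf}\in\mathcal W_j$.*

*Proof.* Let $d=\min_{\alpha\in J}d_\alpha$, and consider the subtree of nodes where all of $J$ is alive. Every leading intervention gives each of its nodes at depth $t$ the probability $2^{-dt}$. These measures therefore agree on its infinite branches, which include $B_J$. The subtree has at most $2^{dt}$ nodes at depth $t$, so the other members of $J$ give them total probability at most $2^{-t}$. An intervention outside $J$ stays alive on its own branch, which thus avoids $B_J$. This proves part 1.

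Let $\alpha$ be leading. Almost surely, a pair $(s,a)$ that occurs infinitely often is followed infinitely often by every letter of $L_\alpha(a)$. On $B_J$ these pairs therefore form a trap. It is good by legality and part 1.

Part 3 is Lévy's zero–one law for $\Pr_{\alpha_j}$, combined with part 1. ∎

### A.2 Finite-State Strategies Are Dense

A state is *viable* if some strategy from it is legal. If $s_0$ is not viable, then $K(G)$ is empty. Otherwise we *trim* the arena by deleting all nonviable states and all actions with a nonviable successor. This does not change the legal strategies.

**Lemma 13.** *In a trimmed arena:*

1. *every state has a legal finite-state strategy;*
2. *every state of a good trap $C$ has a legal finite-state strategy under which $\mathrm{Inf}=S(C)$ almost surely for all leading interventions.*

*Moreover, viability in an arbitrary arena is decidable.*

*Proof.* We prove both parts by induction on the size of the alive set $J$. Whenever the alive set shrinks, we switch to a strategy from part 1 for the new state.

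For part 2, let each state of $C$ use its actions from $C$ in cyclic order. A leading intervention stays in $C$. Almost surely, the states that it visits infinitely often are closed under all transitions of $C$, so they form all of $S(C)$. Its obligation holds because $C$ is good. Under any other member of $J$, the alive set shrinks with probability at least $1/2$ at each step. The branch then almost surely enters a legal subtree.

For part 1, call a state with alive set $J$ a *target* if it lies in a good trap or has a leaky action. Every state with alive set $J$ can reach a target through keeping letters. Otherwise, a legal strategy from that state would keep a leading intervention in $B_J$ with probability one and never reach a good trap, contrary to Fact 12.

Now play as follows. In a state of a good trap, switch to part 2. Otherwise use a leaky action if there is one. In all other states, use the first action of a shortest path to a target.

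Every $\alpha\in J$ produces each keeping letter with probability at least $2^{-n}$. At a leaky pair, it shrinks the alive set with probability at least $2^{-n}$. So it almost surely enters a legal subtree.

These strategies remember only the current state, a trap, and one action pointer for each state. Their size thus has a computable bound. A finite-state strategy induces a finite Markov chain for each intervention, so its legality is decidable. Exhaustive search decides viability. ∎

**Lemma 14.** *For every legal strategy $f$ and every $\varepsilon>0$, there is a legal finite-state strategy $f'$ from the same state with $\|p(f)-p(f')\|_\infty\le\varepsilon$.*

*Proof.* Work in the trimmed arena, and use induction on the size of the alive set $J$ at the root. Fix a leading $\alpha$ and put $\eta=\varepsilon/4$. Let $H_t$ be the set of nodes at depth $t$ with alive set $J$.

Call $h\in H_t$ *settled* if $s_h$ lies in a good trap $C$ with this property: under $\Pr_\alpha$, conditionally on $h$, the pairs occurring infinitely often are exactly $C$ with probability at least $1-\eta$.

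By Fact 12 and Lévy's law, almost every branch eventually either has a smaller alive set or visits only settled nodes. We can therefore choose $t$ so that $2^{-t}\le\eta$ and the unsettled nodes of $H_t$ have total probability at most $\eta$.

Keep $f$ on the nodes of depth less than $t$ with alive set $J$. Replace the finitely many subtrees hanging from this part as follows.

- Where the alive set has shrunk, use an $\varepsilon/2$-approximation given by induction.
- At a settled node of $H_t$, use Lemma 13(2) for its trap.
- At an unsettled node of $H_t$, use Lemma 13(1).

The resulting strategy is legal and finite-state. Replacements of the first kind change each $p_j$ by at most $\varepsilon/2$.

If $\alpha_j$ is leading, Fact 12(1) shows that the value at each settled node changes by at most $\eta$. The unsettled nodes contribute at most another $\eta$. If $\alpha_j\in J$ is not leading, it reaches $H_t$ with probability at most $2^{-t}\le\eta$. In both cases the total change is at most $\varepsilon$. ∎

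### A.3 Optimal Strategies Form an Arena

This section combines two classical ideas. Optimal play must preserve the value at each step and realize it in the limit (Dubins and Savage, 1965). With several discount factors, optimal actions are eventually chosen lexicographically (Feinberg and Shwartz, 1994).

Fix a trimmed arena and $\lambda\in\mathbb R^m$. For a nonempty set $I$ of states with a common alive set $J$, let
$$\lambda(I)=\sum_{j:\ \alpha_j\text{ leading in }J,\ I\in\mathcal W_j}\lambda_j .$$
Given real numbers $V_t(s)$, define the *slack* of an allowed action by
$$\Delta_t(s,a)=V_t(s)-\sum_\ell V_{t+1}(s^{a,\ell}).$$
We call $V$ a *potential* for $\lambda$ with threshold $T$ if it satisfies three conditions.

- **(P1)** For $t\ge T$ we have $V_t(s)=\sum_{e=0}^nv_e(s)2^{-et}$, where $v_e(s)=0$ for $e<d(s)$. We write $v(s)=v_{d(s)}(s)$.
- **(P2)** All slacks with $t<T$ are nonnegative. For each allowed pair $(s,a)$, the polynomial
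$$\pi_{s,a}(\xi)=\sum_{e=0}^n\Big(v_e(s)-2^{-e}\sum_\ell v_e(s^{a,\ell})\Big)\xi^e$$
is identically zero or is positive on $(0,2^{-T}]$.
- **(P3)** For every good trap $C$ and every $s\in S(C)$, we have $v(s)\ge\lambda(S(C))$.

For $t\ge T$ we have $\Delta_t(s,a)=\pi_{s,a}(2^{-t})$. Whether this slack vanishes is thus independent of $t$. Call a set $I$ as above *tight* if $v(s)=\lambda(I)$ for all $s\in I$.

The *refinement* of $G$ by $V$ is the arena that adds to each state a clock $\min(t,T)$ and allows only actions of slack zero. It keeps the conditions $\mathcal W_j$ and the old obligations. It also obliges $\mathrm{Inf}$ to be tight under every intervention. All these conditions ignore the clock. The refinement depends only on finite data: $T$, the pattern of zero slacks, and the tight sets.

**Lemma 15.** *Let $V$ be a potential for $\lambda$. Every legal strategy $f$ from $s_0$ satisfies $\lambda\cdot p(f)\le V_0(s_0)$. Equality holds exactly when $f$ is a legal strategy of the refinement.*

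*Proof.* We first show that $v$ is constant on each trap $C$. Let $(s,a)\in C$ and $d=d(s)$. The coefficients of $\pi_{s,a}$ below degree $d$ vanish, so by (P2) its coefficient of degree $d$ is nonnegative.

A letter that does not keep $(s,a)$ removes all leading interventions, so $v_d$ is zero at its successor. Hence $v(s)$ is at least the average of $v$ over the $2^d$ keeping successors. The minimum of $v$ on $S(C)$ therefore propagates along all transitions of $C$. Strong connectivity makes $v$ constant.

Next, telescope the slacks and apply (2). For $t\ge T$,
$$\begin{aligned}
V_0(s_0)-\lambda\cdot p(f)
&=\sum_{|h|<t}\Delta_{|h|}(s_h,f(h))+\sum_{|h|=t}\big(V_t(s_h)-\lambda\cdot D^tp(f_h)\big)\\
&=\sum_{|h|<t}\Delta_{|h|}(s_h,f(h))+\sum_{|h|=t}2^{-d(s_h)t}g(h)+O(2^{-t}),
\end{aligned}$$
where
$$g(h)=v(s_h)-\sum_{j:\ \alpha_j\text{ leading in }J(s_h)}\lambda_jp_j(f_h).$$

Group the nodes at depth $t$ by their alive set $J$. For any leading $\alpha\in J$, the sum over that group is the $\Pr_\alpha$-expectation of $g$ at depth $t$, restricted to the event that the alive set is $J$. The indicator of this event converges to that of $B_J$. Fact 12 and bounded convergence now give
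$$V_0(s_0)-\lambda\cdot p(f)=\sum_h\Delta_{|h|}(s_h,f(h))+\sum_J\int\big(v(\mathrm{Inf})-\lambda(\mathrm{Inf})\big)\,d\mu_J .$$
Here $v(\mathrm{Inf})$ is the constant value of $v$ on the limiting trap.

All slacks are nonnegative by (P2), and the integrands are almost everywhere nonnegative by (P3). So the right side is nonnegative. It vanishes exactly when every action used has slack zero and $\mathrm{Inf}$ is tight almost everywhere for every $\mu_J$.

By Fact 12(1), $\Pr_\alpha$ is the sum of the $\mu_J$ over the sets $J$ in which $\alpha$ is leading. The last condition is therefore the new obligation. ∎

**Lemma 16.** *For every $\lambda$ there is a potential with $V_0(s_0)=\sup_{y\in K(G)}\lambda\cdot y$.*

*Proof.* Let $V_t(s)$ be the supremum of $\lambda\cdot D^tp(f)$ over the legal strategies from $s$. Legal subtrees can be chosen independently, so
$$V_t(s)=\max_{a\in A(s)}\sum_\ell V_{t+1}(s^{a,\ell}). \tag{3}$$
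In particular, all slacks are nonnegative.

We construct functions $v_e$ and nonempty action sets $A_e(s)$ for increasing $e$, starting from $A_0(s)=A(s)$. They will satisfy
$$v_e(s)=\max_{a\in A_e(s)}2^{-e}\sum_\ell v_e(s^{a,\ell}), \tag{4}$$
and $A_{e+1}(s)$ is defined as the set of maximizers in (4).

If $d(s)\ge e$, put
$$v_e(s)=\sup_{f\text{ legal from }s}\ \sum_{j:\ d_{\alpha_j}=e}\lambda_jp_j(f).$$
This is zero when $d(s)>e$. All earlier functions vanish at $s$ and its successors, so $A_e(s)=A(s)$. Equation (4) then holds for the same reason as (3).

On the states with $d(s)<e$, regard (4) as a fixed-point equation, with the values just defined held fixed. Any strategy has at most $|R|2^{(e-1)k}$ nodes at depth $k$ with $d(s_h)<e$. The $k$-th iterate of the operator in (4) therefore has Lipschitz constant at most $|R|2^{-k}$ in the maximum norm. For large $k$ it is a contraction, so (4) has a unique solution.

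By construction, $\pi_{s,a}$ is zero for $a\in A_{n+1}(s)$. For every other allowed action, its lowest nonzero coefficient is positive. Choose $T$ so that all these nonzero polynomials are positive on $(0,2^{-T}]$. Then
$$\widetilde V_t(s)=\sum_ev_e(s)2^{-et}$$
satisfies (3) for $t\ge T$.

The definition of $v_{d(s)}(s)$ gives a constant $c$ such that
$$|V_t(s)-\widetilde V_t(s)|\le c\,2^{-(d(s)+1)t}\qquad\text{for all }s,t .$$
Fix $t\ge T$ and unfold (3) for $k$ steps, for both $V$ and $\widetilde V$. With (2) we obtain
$$|V_t(s)-\widetilde V_t(s)|\le\max_f\sum_{|h|=k}c\,2^{-(d(s_h)+1)(t+k)}\le c\,|R|\,2^{-k}.$$
Letting $k\to\infty$ shows that $V_t=\widetilde V_t$. This proves (P1) and (P2).

Finally, let $s$ lie in a good trap $C$. The strategy from Lemma 13(2) is legal and contributes the value $\lambda(S(C))$ to the supremum defining $v(s)$. This proves (P3). ∎

### A.4 Proofs of Theorems 5 and 6

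We use three facts about convex sets in $\mathbb R^m$ (Rockafellar, 1970, Sections 6 and 11).

- Convex sets with the same closure have the same relative interior.
- A point of a convex set outside its relative interior maximizes a linear functional that is not constant on the set.
- For disjoint nonempty convex sets $K$ and $Q$, some linear functional $\lambda$ satisfies $\sup_K\lambda\le\inf_Q\lambda$ and is not constant on $K\cup Q$.

*Proof of Theorem 5.* We show that $K(G)=K_{\mathrm{fin}}(G)$ for every arena, by induction on the dimension of $K(G)$. The empty case is trivial, so assume that $G$ is trimmed.

By Lemma 14, the two sets have the same closure. Hence $K_{\mathrm{fin}}(G)$ contains the relative interior of $K(G)$.

Any other point $y\in K(G)$ maximizes some $\lambda$ that is not constant on $K(G)$. Let $G'$ be the refinement by the potential from Lemma 16. Write $y$ as a convex combination of vectors $p(f)$ with positive weights. Each of these vectors maximizes $\lambda$, so $y\in K(G')$ by Lemma 15.

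The same lemma shows that $\lambda$ is constant on $K(G')\subseteq K(G)$. So $K(G')$ has smaller dimension. By induction, $y\in K_{\mathrm{fin}}(G')\subseteq K_{\mathrm{fin}}(G)$.

Applying this to $G_0$ proves the theorem. ∎

*Proof of Theorem 6.* Lemmas 3 and 4 give the lower bounds.

For membership in $\Sigma^0_1$, enumerate all causal orders and all tuples of $m+1$ finite-state units. Their vectors $p(f)$ are rational and computable from finite Markov chains. For each tuple, decide in the theory of the reals whether some mixture satisfies the formula. By Theorem 5 and Carathéodory's theorem, this search succeeds exactly for satisfiable formulas.

For linear formulas, it remains to show that unsatisfiability is also r.e. Fijalkow et al. (2019) use a similar pair of searches, for witnesses and for separating hyperplanes, in linear control.

Splitting by the signs of its linear forms, write the solution set of the formula as a finite union of nonempty rational polyhedra $Q$. Each is given by equations and strict inequalities, so it is relatively open. It suffices to recognize $K(G_0)\cap Q=\emptyset$ for each $Q$ and each causal order.

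A *refutation* is a finite sequence of arenas $G_0,\dots,G_k$ with these properties.

- For $i<k$, the arena $G_{i+1}$ is the refinement of the trimmed $G_i$ by a potential $V$ for some $\lambda$, where $\lambda\cdot y\ge V_0(s_0)$ for all $y\in Q$.
- Either the initial state of $G_k$ is not viable, or the trimmed $G_k$ has a potential $V$ for some $\lambda$ with $\lambda\cdot y>V_0(s_0)$ for all $y\in Q$.

*Refutations can be enumerated.* Trimming is effective by Lemma 13. Fix a threshold, a pattern of zero slacks, and a family of tight sets. A potential with this threshold is described by finitely many reals. The existence of $\lambda$ and a potential with these data and the required inequality on $Q$ is a first-order sentence over the reals. It is therefore decidable.

*Refutations are sound.* Suppose that $y\in K(G_i)\cap Q$ with $i<k$. Lemma 15 gives $\lambda\cdot y=V_0(s_0)$, and hence $y\in K(G_{i+1})$. A point of $K(G_0)\cap Q$ would thus lie in $K(G_k)$, which the final condition excludes.

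*Refutations exist whenever $K(G)\cap Q=\emptyset$.* Use induction on the dimension of $K(G)$. If $K(G)$ is empty, then $s_0$ is not viable and we are done. Otherwise choose a separating functional $\lambda$ that is not constant on $K(G)\cup Q$. Let $b=\sup_{K(G)}\lambda$, and take the potential with $V_0(s_0)=b$ from Lemma 16.

If $\lambda>b$ throughout $Q$, this completes a refutation. Otherwise $\lambda$ attains its minimum $b$ on the relatively open set $Q$, so it equals $b$ on all of $Q$. It is then not constant on $K(G)$. The refinement $G'$ therefore has a value set of smaller dimension, which is still disjoint from $Q$. Induction provides the rest of the refutation.

Running the searches for models and for refutations in parallel decides $\mathrm{TSat}^{\mathit{lin}}_2$, and hence also $\mathrm{TSat}^{\mathit{base}}_2$. ∎
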